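\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Sparse FEONet Below the CFL Limit: Universality and the Sharp Trade-off Between Accuracy, Locality and Stability}
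\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the sparse finite element operator network (Sparse FEONet) of Ko, Kim and Shin, whose neurons are connected only to nearby mesh nodes. It was observed to solve elliptic problems accurately with a receptive field that does not cover the domain, in violation of the Courant--Friedrichs--Lewy (CFL) principle. We determine when this survives mesh refinement and what it costs. Let $h$ be the mesh size, $\rho$ the radius of the receptive field and $\Lambda$ the normalized Lipschitz constant of the network. For smooth random inputs, if $h\ll\rho\ll1$ and $\rho^{-k}\ll\Lambda\ll\rho^{-k-1}$, the optimal error converges to the distance from the target to the nonlinear differential operators of order $k$. For stationary Gaussian inputs with a regular spectrum there is a dichotomy, decided by a logarithmic integral. Either two sparse layers of mesh-independent connectivity approximate every square-integrable operator, or the CFL condition is necessary for every continuous one. For elliptic problems with squared-exponential or band-limited inputs, we prove matching bounds on all quasi-uniform meshes. Finite element accuracy needs a receptive field of $\Theta(\log(1/h)/\log\log(1/h))$ cells, rather than $1/h$, and unsupervised training attains it from polylogarithmically many samples. The price is a superpolynomial Lipschitz constant, whose logarithm we determine asymptotically.
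\end{abstract}

\section{Introduction}
Operator networks such as DeepONet \cite{Lu} and the Fourier neural operator \cite{Li} learn the map from the data of a partial differential equation (PDE) to its solution. They are trained and tested on random inputs, typically Gaussian random fields or trigonometric functions with random parameters. The finite element operator network (FEONet) \cite{LKH} predicts the $N_h$ coefficients of a finite element solution on a mesh of size $h$. Its loss is the Galerkin residual, so it needs no precomputed solutions. An error analysis for fully connected networks is given in \cite{HKL}.

Fully connected layers of width $N_h$ become too expensive on fine meshes. Ko, Kim and Shin \cite{KKS} therefore proposed Sparse FEONet. Each of its $L$ layers has one neuron per mesh node, and neurons are connected only if their nodes are at most $r$ edges apart. They proved that on a fixed mesh, and at sufficient depth, such networks approximate every invertible linear map. They also gave a stability estimate for random weights. Their experiments show something that these results do not explain: the predictions are accurate even when $Lr$ is too small for information to cross the domain. They ask how the connectivity affects the approximation and generalization errors as $h\to0$, and how it should be chosen.

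The observation conflicts with the CFL principle \cite{CFL}, by which a convergent scheme must see the whole domain of dependence. For message-passing solvers of elliptic problems, Tes\'an et al.\ \cite{Tesan} propose exactly this requirement and support it numerically. Ravi \cite{Ravi} proves a related lower bound on power grids. Convolutional layers with a fixed stencil collapse under refinement to pointwise operators or, after rescaling, to differential operators \cite{LS}, and pointwise maps cannot represent elliptic solution operators \cite{WM}. Accordingly, universality theorems for neural operators rely on a nonlocal ingredient \cite{LLS}. At fixed depth the CFL condition means $r\gtrsim1/h$, hence on the order of $N_h^2$ weights, and the saving from sparsity is at most a constant factor.

There is also classical evidence in the other direction. Dahlquist \cite{Dahlquist} showed that an unstable scheme for the wave equation can converge on analytic data. Levinson and McKean \cite{LM}, building on work of Krein, studied when a stationary Gaussian process is determined by its germ at a point. The conflict between accuracy and conditioning for analytic functions of one variable is quantified in \cite{PTK,DT,BDM}. We borrow from these works the idea that local data can be extrapolated unstably. What has to be determined is how much a sparse network on an unstructured mesh can gain in this way, and whether any nonlinear network can gain more.

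Our contributions are as follows. Write $\rho=Lrh$ for the radius of the receptive field, and $\Lambda$ for the Lipschitz constant, normalized so that the exact solver has $\Lambda\asymp1$.

First, we identify the continuum limit of the architecture. If $h\ll\rho\ll1$ and $\rho^{-k}\ll\Lambda\ll\rho^{-k-1}$, the optimal error converges to the error of the best prediction of the solution at $x$ from the derivatives of the input at $x$ up to order $k$ (Theorem~\ref{thm:limit}). The operator may be nonlinear. For Gaussian inputs with spectral density $e^{-\Phi(|\xi|)}$, under a mild regularity condition, this leads to a dichotomy (Theorem~\ref{thm:dich}). If $\int_1^\infty\Phi(t)t^{-2}\,dt=\infty$, then two layers with $O(N_h)$ weights approximate every square-integrable operator. Otherwise the CFL condition is necessary for every continuous operator.

Next, we find the sharp rates for elliptic problems (Theorem~\ref{thm:rate}). Let $\beta=1/2$ for the squared-exponential covariance and $\beta=1$ for band-limited noise. Roughly, the error $k^{-\beta k}$ is attainable if and only if
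\[
Lr\gtrsim k\qquad\text{and}\qquad\Lambda\gtrsim\rho^{-k}.
\]
The upper bound uses one sparse linear layer. The lower bound holds for every map with the given receptive field, so it also covers convolutional and message-passing networks of any width. For example, take squared-exponential inputs and a finite element error $O(h^2)$. The smallest receptive field that preserves this error, and the smallest stability constant at that size, satisfy
\[
Lr\asymp\frac{\log(1/h)}{\log\log(1/h)},\qquad\log\Lambda=(4+o(1))\frac{\log^2(1/h)}{\log\log(1/h)}.
\]
At fixed depth, it follows that polynomially many bounded optimization steps cannot produce a convergent method unless the sparsity pattern has $N_h^{2-o(1)}$ entries.

Lastly, we show that locality controls generalization. For a sparse linear layer, $O(r^d+\log N_h)$ unlabeled samples suffice, with no bound on the weights (Theorem~\ref{thm:gen}). Hence exact minimization of the FEONet loss attains finite element accuracy at the optimal order of connectivity, from polylogarithmically many samples (Corollary~\ref{cor:train}).

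Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:method} gives the construction behind our upper bounds. Section~\ref{sec:theory} contains the main theorems. Section~\ref{sec:bench} applies them to benchmarks of \cite{KKS}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $D\subset\R^d$ be a bounded connected Lipschitz polytope. After a change of scale, $\overline D\subset B_*:=B(0,1/2)$. The input $f$ is a random continuous function on $\overline{B_*}$. The target is $u=\G(f)$, where $\G:C(\overline D)\to L^2(D)$ is a Borel map. We put
\[
\tn{v}:=\bigl(\E\|v\|_{L^2(D)}^2\bigr)^{1/2}
\]
and always assume $\tn{u}<\infty$. Our model problem is
\begin{equation}\label{model}
-\operatorname{div}(\boldsymbol a\nabla u)+\boldsymbol b\cdot\nabla u+a_0u=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D.
\end{equation}
Here the coefficients are bounded and measurable, $\boldsymbol a$ is uniformly elliptic, and the associated bilinear form $\mathcal B$ is coercive on $H^1_0(D)$. The solution operator of \eqref{model} is linear and compact on $L^2(D)$, and
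\begin{equation}\label{pos}
g\ge0,\ g\ne0\quad\Longrightarrow\quad\G g>0\ \text{ a.e. in }D.
\end{equation}
Indeed, testing with the negative part gives $\G g\ge0$, and strict positivity follows from the weak Harnack inequality \cite[Theorem 8.18]{GT}.

The letters $c,C$ denote positive constants that may depend on $D$, the mesh regularity, the PDE, the law of $f$ and the activation. Any further dependence is indicated. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm of a matrix.

\subsection{Finite element methods}
We use conforming, shape-regular, quasi-uniform simplicial meshes with largest element diameter $h$. Let $x_1,\dots,x_{N_h}$ be the interior vertices and $\phi_1,\dots,\phi_{N_h}$ their hat functions. Then $N_h\asymp h^{-d}$, $\phi_j\ge0$, $\int\phi_j\asymp h^d$ and $\supp\phi_j\subset\overline{B(x_j,h)}$. A ball in $D$ of radius $t\ge Ch$ contains $\asymp(t/h)^d$ of these supports.

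The load vector of $g$ is $F(g)=(\int_Dg\phi_j)_j$, and $F_I(g)$ is its restriction to an index set $I$. We shall use the elementwise inverse inequality and the standard estimates (see \cite{BS})
\begin{equation}\label{fem}
\Bigl\|\sum_j\alpha_j\phi_j\Bigr\|_{L^2(D)}\asymp h^{d/2}|\alpha|,\qquad|F_I(g)|\le Ch^{d/2}\|g\|_{L^2(\bigcup_{j\in I}\supp\phi_j)}.
\end{equation}
For \eqref{model}, let $A_{ij}=\mathcal B[\phi_j,\phi_i]$. The Galerkin solution $u_h$ has coefficients $A^{-1}F(f)$, and
\begin{equation}\label{femstab}
\|A\|\le Ch^{d-2},\qquad|A^{-1}F(g)|\le Ch^{-d/2}\|g\|_{L^2(D)}.
\end{equation}
Let $d_G(i,j)$ be the least number of mesh edges in a path from $x_i$ to $x_j$; the path may visit boundary vertices. Since $D$ is Lipschitz and the mesh is quasi-uniform,
\begin{equation}\label{graph}
|x_i-x_j|\le h\,d_G(i,j)\le C|x_i-x_j|.
\end{equation}

\subsection{Sparse finite element operator networks}
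Fix a Lipschitz activation $\sigma$ that is not affine, such as ReLU, tanh or Swish. A \emph{sparse FEONet} of depth $L$ and connectivity $r$ is a map
\[
\NN=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1,\qquad T_l(v)=W^{(l)}v+b^{(l)},
\]
where $W^{(l)}\in\R^{N_h\times N_h}$ and $W^{(l)}_{ij}=0$ whenever $d_G(i,j)>r$. The parameter $r$ is called $C_\ell$ in \cite{KKS}. As in the approximation theorems there, the last layer is affine. The prediction and its error are
\[
\hu(f)=\sum_i\NN(F(f))_i\,\phi_i,\qquad\Err(\NN)=\tn{\hu(f)-u}.
\]
Our lower bounds apply to the following larger class.

\begin{definition}[Local maps and stability constant]
Let $R\ge1$. A Borel map $\NN:\R^{N_h}\to\R^{N_h}$ is \emph{$R$-local} if $\NN(v)_i$ depends only on the $v_j$ with $|x_j-x_i|\le Rh$. Its \emph{receptive radius} and \emph{stability constant} are
\[
\rho=Rh,\qquad\Lambda=\Lambda(\NN)=h^d\Lip(\NN)\in[0,\infty],
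\]
where the Lipschitz constant refers to the Euclidean norm.
\end{definition}

A sparse FEONet is $R$-local with $R=Lr$. The factor $h^d$ only converts vector norms to $L^2$ norms; the exact solver has $h^d\|A^{-1}\|\asymp1$. For an $R$-local map, $\hu(g)(x)$ depends only on the values of $g$ within distance $\rho+2h$ of $x$. We need a quantitative form of this fact.

\begin{lemma}\label{lem:local}
Let $\NN$ be $R$-local, $z\in D$ and $I_z=\{j:|x_j-z|\le3\rho\}$. The restriction of $\hu(g)$ to $D\cap B(z,\rho)$ depends only on $F_{I_z}(g)$. If $\Lambda<\infty$, then
\[
\|\hu(g)-\hu(g')\|_{L^2(D\cap B(z,\rho))}\le C\Lambda\|g-g'\|_{L^2(D\cap B(z,4\rho))}.
\]
\end{lemma}
\begin{proof}
Only output nodes within $\rho+h\le2\rho$ of $z$ contribute, which gives the first claim. We may therefore replace the entries of $F(g')$ outside $I_z$ by those of $F(g)$. By \eqref{fem}, the left-hand side is then at most $Ch^{d/2}\Lip(\NN)|F_{I_z}(g-g')|$. Another use of \eqref{fem} completes the proof.
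\end{proof}

\subsection{Gaussian inputs}
By a \emph{Gaussian input with spectral density $S$} we mean a centered stationary Gaussian field on $\R^d$ with continuous paths and
$\E f(x)f(y)=\int e^{i\xi\cdot(x-y)}S(\xi)\,d\xi$.
Its Cameron--Martin space $H$ consists of the real functions $\psi(x)=\int e^{i\xi\cdot x}a(\xi)\,d\xi$ with $\|\psi\|_H^2:=\int|a|^2/S<\infty$. For $\psi\in H$, the law of $f+\psi$ has a density with respect to the law of $f$, and this density has second moment $\exp\|\psi\|_H^2$. By the Cauchy--Schwarz inequality, every Borel functional $\Theta\ge0$ satisfies
\begin{equation}\label{CM}
\E\,\Theta(f+\psi)\le e^{\|\psi\|_H^2/2}\bigl(\E\,\Theta(f)^2\bigr)^{1/2}.
\end{equation}
The support of the law of $f$ in $C(\overline D)$ is the closure of $H$ in that space. For these facts see \cite[Sections 2.4 and 3.6]{Bogachev}.

\section{Methodology: Patchwise Extrapolation}\label{sec:method}
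We divide the nodes into patches so small that the sparsity pattern allows all connections inside a patch. Each patch fits a polynomial to its own part of the load vector and uses that polynomial as a substitute for the whole input. To obtain sharp rates, we must fit degree $k$ on a patch only $O(k)$ cells across, on an arbitrary mesh.

Let $\PP_k$ be the polynomials of total degree at most $k$. If $Q$ is a ball or a cube and $\lambda Q$ is its concentric dilate, Chebyshev's growth inequality on lines through the center gives
\begin{equation}\label{cheb}
\|p\|_{L^\infty(\lambda Q)}\le(2\lambda)^k\|p\|_{L^\infty(Q)}\qquad(p\in\PP_k,\ \lambda\ge1).
\end{equation}

\begin{lemma}\label{lem:norming}
Let $k\ge0$, let $B\subset D$ be a ball of radius $\ell\ge C(k+1)h$, and let $I=\{j:\supp\phi_j\subset B\}$. Then
\[
\|p\|_{L^\infty(B)}\le C^{k+1}(h\ell)^{-d/2}|F_I(p)|\qquad\text{for all }p\in\PP_k.
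\]
\end{lemma}
\begin{proof}
Let $p\ne0$, put $n=k+1$, and use coordinates in which $B$ is the unit ball. Set $g(y)=(1-|y|^2)^np(y)$, and let $|g|$ attain its maximum $m$ over $\overline B$ at $y_0$. By \eqref{cheb},
\[
m\ge(3/4)^n\|p\|_{L^\infty(\frac12B)}\ge(3/16)^n\|p\|_{L^\infty(B)}.
\]
Hence $1-|y_0|^2\ge3/16$, so $|y_0|<0.91$. The degree of $g$ is at most $3n$. Bernstein's inequality at the midpoint of segments of length $0.1$ gives $|\nabla g|\le60nm$ for $|y|\le0.95$. Thus on $B(y_0,1/(120n))$ the polynomial $p$ has one sign, and $|p|\ge|g|\ge m/2$.

In the original coordinates this ball has radius $\ell/(120n)$. It contains the supports of at least $c(\ell/(nh))^d$ hat functions, and each of them satisfies $|\int p\phi_j|\ge cmh^d$. Therefore $|F_I(p)|\ge cm\,n^{-d/2}(h\ell)^{d/2}$, and the lemma follows.
\end{proof}

Let $T_z^kg$ be the Taylor polynomial of degree $k$ of $g$ at $z$. Put $[g]_n=\sup|\partial_\theta^ng(y)|/n!$, where the supremum is over $y\in B_*$ and unit vectors $\theta$. Then
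\begin{equation}\label{taylor}
|g(y)-T_z^kg(y)|\le[g]_{k+1}|y-z|^{k+1}\qquad(y,z\in B_*).
\end{equation}

\begin{proposition}\label{prop:patch}
Let $k\ge0$, $r\ge C(k+1)$ and $rh\le1$. There are a partition of the nodes into patches $V_\nu$, points $z_\nu\in D$, and linear maps $P_\nu:\R^{N_h}\to\PP_k$ that use only the coordinates in $V_\nu$, with the following properties.
\begin{enumerate}[(a)]
\item $\#V_\nu\asymp r^d$, and all $i,j\in V_\nu$ satisfy $|x_i-z_\nu|\le Crh$ and $d_G(i,j)\le r$.
\item $\|P_\nu v\|_{L^\infty(B_*)}\le C^{k+1}(rh)^{-k}r^{-d/2}h^{-d}|v|$.
\item For $g\in C^{k+1}(\overline{B_*})$,
\[
\|P_\nu F(g)-T^k_{z_\nu}g\|_{L^\infty(B_*)}\le C^{k+1}rh\,[g]_{k+1},\qquad\|P_\nu F(g)-g\|_{L^\infty(B_*)}\le C^{k+1}[g]_{k+1}.
\]
\end{enumerate}
In particular, every matrix that is block diagonal for this partition has connectivity $r$.
\end{proposition}
\begin{proof}
Put $\ell=c_1rh$ with $c_1$ small, and take a maximal family of disjoint balls $B_\nu=B(z_\nu,\ell)\subset D$. By the interior cone condition and maximality, every point of $D$ is within $C\ell$ of some $z_\nu$. Assign each node to a nearest center. The resulting set $V_\nu$ contains all nodes of $B_\nu$, and (a) follows from \eqref{graph} if $c_1$ is small enough.

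Let $I_\nu\subset V_\nu$ be the index set of Lemma~\ref{lem:norming} for $B_\nu$. Let $P_\nu v$ minimize $|F_{I_\nu}(p)-v|_{I_\nu}|$ over $p\in\PP_k$. By the lemma, $P_\nu$ is well defined and $P_\nu F(p)=p$ on $\PP_k$. Since $|F_{I_\nu}(P_\nu v)|\le|v|_{I_\nu}|$ and $B_*\subset B(z_\nu,1)$, the lemma and \eqref{cheb} give
\[
\|P_\nu v\|_{L^\infty(B_*)}\le C^{k+1}\ell^{-k}(h\ell)^{-d/2}\,\bigl|v|_{I_\nu}\bigr|.
\]
This proves (b). Now take $v=F(g-T^k_{z_\nu}g)$. By \eqref{fem} and \eqref{taylor}, its restriction to $I_\nu$ has norm at most $C(h\ell)^{d/2}\ell^{k+1}[g]_{k+1}$. This gives the first estimate in (c), and the second follows from \eqref{taylor}.
\end{proof}

\begin{remark}[Adding layers]\label{rem:depth}
We shall use one or two layers. A device from \cite{KKS} increases the depth. Choose $t_0$ with $\sigma'(t_0)\ne0$ and put $\sigma_\delta(t)=(\sigma(t_0+\delta t)-\sigma(t_0))/(\delta\sigma'(t_0))$. Then $\sigma_\delta\circ\NN$ is a sparse FEONet with one more layer, the same connectivity, and stability constant at most $C\Lambda(\NN)$. By dominated convergence, its error tends to $\Err(\NN)$ as $\delta\to0$.
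\end{remark}

\section{Theoretical Analysis}\label{sec:theory}
Sections~\ref{ss:limit} and~\ref{ss:uat} treat general operators. Sections~\ref{ss:stab} and~\ref{ss:gen} give quantitative results for the model problem.

\subsection{Continuum limit}\label{ss:limit}
Let $J^kf(x)=(\partial^\gamma f(x))_{|\gamma|\le k}$. The distance from $\G$ to the nonlinear differential operators of order $k$ is
\[
e_k:=\inf_{\Psi\text{ Borel}}\tn{u-\Psi(\cdot,J^kf(\cdot))}=\Bigl(\int_D\E\bigl|u(x)-\E[u(x)\mid J^kf(x)]\bigr|^2dx\Bigr)^{1/2}.
\]
The following theorem says that each additional factor $1/\rho$ in the stability constant gives a network access to exactly one more derivative.

\begin{theorem}[Continuum limit]\label{thm:limit}
Fix $k\ge0$ and $L\ge2$, and assume $\E\|f\|_{C^{k+1}(\overline{B_*})}^2<\infty$.
\begin{enumerate}[(i)]
\item Every sequence of local maps with $\rho\to0$ and $\Lambda\rho^{k+1}\to0$ satisfies $\liminf\Err\ge e_k$.
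\item For every $\eps>0$ there are $r_\eps,\rho_\eps,C_\eps>0$ such that, whenever $r\ge r_\eps$ and $\rho=Lrh\le\rho_\eps$, some sparse FEONet of depth $L$ and connectivity $r$ has $\Err\le e_k+\eps$ and $\Lambda\le C_\eps\rho^{-k}$.
\end{enumerate}
Consequently, let $r_h\to\infty$, $\rho_h=Lr_hh\to0$, $\Lambda_h\rho_h^k\to\infty$ and $\Lambda_h\rho_h^{k+1}\to0$. Then the infimum of $\Err$ over sparse FEONets of depth $L$, connectivity $r_h$ and stability constant at most $\Lambda_h$ converges to $e_k$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $k$ and $L$.

(i) Let $\mathcal A_\rho v(z)=|B(0,\rho)|^{-1}\int_{D\cap B(z,\rho)}v$. This operator is a contraction on $L^2(D)$ and converges strongly to the identity as $\rho\to0$. Define
\[
Z(z)=\mathcal A_\rho\bigl[\hu(T_z^kf)\bigr](z),
\]
which is a Borel function of $(z,J^kf(z))$. Lemma~\ref{lem:local}, \eqref{taylor} and the Cauchy--Schwarz inequality give
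\[
|Z(z)-\mathcal A_\rho[\hu(f)](z)|\le C\Lambda\rho^{k+1}[f]_{k+1}.
\]
Therefore
\[
e_k\le\tn{u-Z}\le\tn{u-\mathcal A_\rho u}+\Err(\NN)+C\Lambda\rho^{k+1}.
\]
The first term on the right tends to zero by dominated convergence.

(ii) Let $\pi$ be the image of $dx\otimes\mathbb P$ under $(x,J^kf(x))$. Finite sums of products $\chi(x)g(J)$, with $\chi\in C_c^\infty(D)$ and $g$ continuous of compact support, are dense in $L^2(\pi)$. For some $\delta$, the function $\sigma(\cdot+\delta)-\sigma$ is bounded and nonconstant. One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of every finite measure \cite[Theorem 1]{Hornik}. Applying this to the functions $g$, we find
\[
\Psi(x,J)=\sum_{s=1}^m\chi_s(x)\,\sigma(a_s\cdot J+b_s),\qquad\chi_s\in C_c^\infty(D),
\]
with $\tn{u-\Psi(\cdot,J^kf)}\le e_k+\eps/3$. This function does not depend on the mesh.

Take the patches of Proposition~\ref{prop:patch}, with $r_\eps$ so large that $\#V_\nu\ge m$. For an input vector $v$, let $J_\nu=J^k(P_\nu v)(z_\nu)$, a linear function of $v|_{V_\nu}$. In each patch, use $m$ hidden neurons to compute the numbers $\sigma(a_s\cdot J_\nu+b_s)$. At the node $i\in V_\nu$, output $\Psi(x_i,J_\nu)$. Both weight matrices are block diagonal. By (a), (b) and the equivalence of norms on $\PP_k$,
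\[
\|W^{(1)}\|\le C_\eps(rh)^{-k}r^{-d/2}h^{-d},\qquad\|W^{(2)}\|\le C_\eps r^{d/2}.
\]
Hence $\Lambda\le C_\eps\rho^{-k}$.

Now let $v=F(f)$. If $i\in V_\nu$ and $|x-x_i|\le h$, then (a) and (c) give $|J_\nu-J^kf(x)|\le C\rho\|f\|_{C^{k+1}}$. The value $\hu(f)(x)$ is a convex combination of the values at the vertices of an element containing $x$. At boundary vertices both $\hu(f)$ and $\Psi$ vanish. Since $\sigma$ and the $\chi_s$ are Lipschitz, we obtain
\[
|\hu(f)(x)-\Psi(x,J^kf(x))|\le C_\eps\rho\,(1+\|f\|_{C^{k+1}}).
\]
Thus $\Err\le e_k+2\eps/3$ for small $\rho$. Remark~\ref{rem:depth} increases the depth from $2$ to $L$.
\end{proof}

\subsection{Universal approximation theorem}\label{ss:uat}
To state the CFL condition for a general operator, we define its \emph{range} $\varrho(\G)$. It is the supremum of $\dist(U,\supp g)$ over all open $U\subset D$ and $g\in C_c(\R^d)$ such that
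\begin{equation}\label{nonlocal}
\G(f_0+g)\ne\G(f_0)\ \text{ in }L^2(U)\quad\text{for some }f_0\in C(\overline D).
\end{equation}
By \eqref{pos}, the model problem has $\varrho(\G)=\operatorname{diam}D$.

\begin{theorem}[Universality or the CFL condition]\label{thm:dich}
Let $f$ be a Gaussian input with $S(\xi)\asymp e^{-\Phi(|\xi|)}$. Assume that $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing and that $\Phi(t)$ is a convex function of $\log t$ for $t\ge1$.
\begin{enumerate}[(i)]
\item Suppose $\int_1^\infty\Phi(t)t^{-2}dt=\infty$. For every Borel operator $\G$ with $\tn{\G(f)}<\infty$ and every $\eps>0$, there is an $r$, independent of $h$, such that on every sufficiently fine mesh some two-layer sparse FEONet of connectivity $r$ has $\Err\le\eps$.
\item Suppose $\int_1^\infty\Phi(t)t^{-2}dt<\infty$. For every continuous $\G$ and every $\rho_0<\varrho(\G)$, there is an $\eps_0>0$ such that on every sufficiently fine mesh every local map with $\rho\le\rho_0$ has $\Err\ge\eps_0$.
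\end{enumerate}
\end{theorem}

\begin{remark}
The squared-exponential covariance used in \cite{Lu} falls under (i), and every Mat\'ern covariance falls under (ii). For $S=e^{-|\xi|^\alpha}$ the paths are always infinitely differentiable, and (i) holds exactly when $\alpha\ge1$. The networks in (i) have $O(N_h)$ weights. In (ii), convergence for a nonlocal operator at fixed depth needs a pattern with at least $cN_h^2$ entries.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
(i) By Theorem~\ref{thm:limit}, it suffices to show that $f$ is smooth, with square-integrable $C^k$ norms, and that $e_k\to0$. This is the classical link between germs and quasi-analyticity; compare \cite{LM}.

For $t>1$, let $s=s(t)$ be the right derivative of $\Phi$ with respect to $\log t$. Then $s(t)\to\infty$, since otherwise $\Phi(t)=O(\log t)$. Convexity gives
\begin{equation}\label{tangent}
e^{-\Phi(\lambda)}\le e^{-\Phi(t)}(t/\lambda)^{s}\qquad(\lambda\ge1).
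\end{equation}
Hence all moments of $S$ are finite, and Sobolev embedding gives the required smoothness.

Put $m_n^2=\int|\xi|^{2n}S/\int S$. This sequence is log-convex and $m_0=1$. For large $t$, take $n=\lfloor(s-d-1)/2\rfloor$. By \eqref{tangent}, used also at $\lambda=1$,
\[
m_n^2\le C+Ce^{-\Phi(t)}t^s\int_1^\infty\lambda^{-2}d\lambda\le Ce^{-\Phi(t)}t^{s}\le Ce^{-\Phi(t)}t^{2n+d+3}.
\]
It follows that $\int_1^\infty t^{-2}\log\sup_n(t^n/m_n)\,dt=\infty$. By the Denjoy--Carleman theorem \cite[Theorem 19.11]{Rudin}, a function $g\in C^\infty(\R)$ with $\|g^{(n)}\|_\infty\le Cm_n$ for all $n$ is therefore zero if it vanishes to infinite order at a point.

Fix $x$. Let $Y$ belong to the closed span of $\{f(y):y\in\R^d\}$ in $L^2(\mathbb P)$ and be orthogonal to all $\partial^\gamma f(x)$. The function $g(y)=\E[Yf(y)]$ vanishes to infinite order at $x$, and $|\partial_\theta^ng|\le C_Ym_n$ for unit vectors $\theta$. So $g$ vanishes on every line through $x$, and $Y=0$. Thus each $f(y)$ lies in the closed span of the derivatives at $x$. By continuity of the paths, these derivatives generate the $\sigma$-field of $f$ up to null sets. The martingale convergence theorem gives $\E[u(x)\mid J^kf(x)]\to u(x)$ in $L^2(\mathbb P)$ for a.e.\ $x$. Dominated convergence now gives $e_k\to0$.

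(ii) We use Ingham's construction of mollifiers \cite{Ingham}. Write $\sinc t=(\sin t)/t$, and put $\tau_j=e\sqrt d\,2^{-j}$ and $n_j=\lceil\Phi(2^{j+1})\rceil$. The hypothesis gives $\sum_{j\ge1}\tau_jn_j<\infty$. Hence
\[
\widehat\eta_m(\xi)=\prod_{j\ge m}\prod_{a=1}^d\sinc(\tau_j\xi_a)^{n_j}
\]
is the Fourier transform of a probability measure $\eta_m$, the law of a sum of independent uniform variables. Its support shrinks to the origin as $m\to\infty$. If $2^j\le|\xi|<2^{j+1}$ and $j\ge m$, then $|\tau_j\xi_a|\ge e$ for some $a$. Therefore $|\widehat\eta_m(\xi)|\le e^{-n_j}\le e^{-\Phi(|\xi|)}$.

For $g\in C_c(\R^d)$ we conclude that $g*\eta_m\in H$, because $\int e^{-2\Phi}/S\le C\int S<\infty$. Also $g*\eta_m\to g$ uniformly. In particular, the law of $f$ has full support in $C(\overline D)$.

Choose $U,g,f_0$ as in \eqref{nonlocal} with $\dist(U,\supp g)>\rho_0$. For large $m$, both properties remain true with $\psi=g*\eta_m$ in place of $g$. Continuity of $\G$ and full support give
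\[
\eps_1:=\E\min\bigl\{1,\|\G(f+\psi)-\G(f)\|_{L^2(U)}\bigr\}>0.
\]
If $\rho\le\rho_0$ and $h$ is small, then $\hu(f+\psi)=\hu(f)$ on $U$. Apply the triangle inequality and \eqref{CM} with $\Theta=\|\G(\cdot)-\hu(\cdot)\|_{L^2(U)}$. This yields $\eps_1\le(1+e^{\|\psi\|_H^2/2})\,\Err(\NN)$.
\end{proof}

\subsection{Accuracy and stability}\label{ss:stab}
In the rest of Section~\ref{sec:theory}, $\G$ is the solution operator of \eqref{model} and $f$ is a Gaussian input. We assume that for some $\beta\in(0,1]$ and all integers $n\ge1$,
\begin{equation}\label{Sbeta}
\int(1+|\xi|)^{2n}S(\xi)\,d\xi\le(Cn^{1-\beta})^{2n},\qquad S(\xi)\ge e^{-Cn}\ \text{ for }|\xi|\le cn^{1-\beta}.
\end{equation}
For $S\asymp e^{-b|\xi|^\alpha}$ with $b>0$ and $\alpha>1$, this holds with $\beta=1-1/\alpha$. If $S$ is the indicator of a ball centered at the origin, it holds with $\beta=1$.

\begin{theorem}[Accuracy, locality and stability]\label{thm:rate}
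There are $c,C,\rho_0>0$ such that the following holds for every mesh and every integer $k\ge1$.
\begin{enumerate}[(i)]
\item If $r\ge Ck$ and $\rho=rh\le1$, some one-layer sparse FEONet of connectivity $r$ satisfies
\[
\tn{\hu(f)-u_h}\le C^kk^{-\beta k},\qquad\Lambda\le C^k\rho^{-k-d/2}.
\]
\item Let $\NN$ be any $R$-local map with $\rho=Rh\le\rho_0$. If $R\le ck$ or $\Lambda\le(c/\rho)^k$, then
\[
\Err(\NN)\ge c^kk^{-\beta k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
With the patches of Proposition~\ref{prop:patch}, define the block diagonal matrix $W$ by
\[
(Wv)_i=\bigl[A^{-1}F(P_\nu v)\bigr]_i\qquad(i\in V_\nu).
\]
By \eqref{femstab} and (b), each block has norm at most $C^kh^{-d}\rho^{-k-d/2}$. This is the bound on $\Lambda$.

Let $p_\nu=P_\nu F(f)$ and $p=T_0^kf$. By (c) and \eqref{taylor}, both $p_\nu-p$ and $p-f$ are bounded on $D$ by $C^k[f]_{k+1}$. For $i\in V_\nu$,
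\[
\bigl[(W-A^{-1})F(f)\bigr]_i=\bigl[A^{-1}F(p_\nu-p)\bigr]_i+\bigl[A^{-1}F(p-f)\bigr]_i.
\]
Let $(\pi_m)$ be an $L^2(D)$-orthonormal basis of $\PP_k$, and put $\omega_i^2=\sum_m[A^{-1}F(\pi_m)]_i^2$. The first term is at most $\omega_i\|p_\nu-p\|_{L^2(D)}$ in absolute value, and $\sum_i\omega_i^2\le Ch^{-d}\dim\PP_k$ by \eqref{femstab}. The second term is bounded directly by \eqref{femstab}. Using \eqref{fem}, we get
\[
\|\hu(f)-u_h\|_{L^2(D)}\le C^k[f]_{k+1}.
\]
Finally, the embedding $H^d(B_*)\subset L^\infty(B_*)$ and \eqref{Sbeta} give
\[
\bigl(\E[f]_{k+1}^2\bigr)^{1/2}\le\frac{C^k}{(k+1)!}\Bigl(\int(1+|\xi|)^{2(k+1+d)}S\Bigr)^{1/2}\le C^kk^{-\beta k}.\qedhere
\]
\end{proof}

For the lower bound, we perturb the input by a function that the network barely sees near a given point but that changes the solution there. The perturbation must have controlled Cameron--Martin norm. The first lemma provides such functions. The second makes them exactly invisible on a patch of an arbitrary mesh.

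\begin{lemma}\label{lem:window}
For every integer $K\ge2$ there is a smooth function $w$ on $\R^d$ such that
\[
c^K\le w(y)\le1\quad\text{and}\quad|\nabla\log w(y)|\le2K|y|\qquad\text{on }[-1,1]^d,
\]
and $\|pw\|_H\le C^KK^{\beta K}\|p\|_{L^\infty([-1,1]^d)}$ for all $p\in\PP_K$.
\end{lemma}
\begin{proof}
Take $w(y)=\prod_{a=1}^d\sinc(\tau y_a)^{K+1}$, where $\tau=c_2K^{-\beta}$ and $c_2\le1$ is small. For $|t|\le1$ we have $\sin1\le\sinc t\le1$ and $|(\log\sinc)'(t)|\le|t|$. This gives the pointwise bounds.

Since $|t\sinc(\tau t)|\le1/\tau$, we have $\|y^\gamma w\|_{L^2(\R^d)}\le\tau^{-K}(\pi/\tau)^{d/2}$ for $|\gamma|\le K$. The absolute values of the coefficients of $p$ sum to at most $C^K\|p\|_{L^\infty([-1,1]^d)}$, as one sees from its Chebyshev expansion. Hence $\|pw\|_{L^2(\R^d)}\le C^KK^{\beta K}\|p\|_{L^\infty([-1,1]^d)}$. The Fourier transform of $pw$ is supported in $[-(K+1)\tau,(K+1)\tau]^d$. If $c_2$ is small, \eqref{Sbeta} gives $S\ge e^{-CK}$ on this cube. Plancherel's theorem completes the proof.
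\end{proof}

\begin{lemma}\label{lem:invisible}
There are $C_1\ge1$ and $\rho_1>0$ with the following property. Let $R\ge1$, $\rho=Rh\le\rho_1$ and $K=2\lceil C_1R\rceil$, and let $w$ be as in Lemma~\ref{lem:window}. For every $z\in D$ there is $q_z\in\PP_{K/2}$ such that $|q_z|\le(C\rho)^{K/2}$ on $z+[-1,1]^d$ and
\[
\int_D\bigl(|y-z|^K-q_z(y)\bigr)\,w(y-z)\,\phi_j(y)\,dy=0\qquad\text{for all }j\in I_z.
\]
\end{lemma}
\begin{proof}
Put $m=K/2$ and $Q=z+[-4\rho,4\rho]^d$. Let $X$ be the span of the functions $w(\cdot-z)\phi_j$, $j\in I_z$, extended by zero outside $D$. They are supported in $Q$. On $Q$ we have $h|\nabla\log w(\cdot-z)|\le CC_1\rho^2$, which is at most $1$ if $\rho_1$ is small in terms of $C_1$. The weight then varies by at most a factor $e$ on each element in $Q$. The elementwise inverse inequality gives
\[
\|\nabla g\|_{L^2(Q)}\le Ch^{-1}\|g\|_{L^2(Q)}\qquad(g\in X),
\]
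with $C$ independent of $C_1$.

Let $\Pi$ be the $L^2(Q)$-orthogonal projection onto $\PP_m$. On $[-1,1]^d$, the coefficients $g_\gamma$ of $g\in H^1$ in the orthonormal Legendre basis satisfy $\sum_\gamma\sum_a\gamma_a(\gamma_a+1)g_\gamma^2\le\|\nabla g\|_{L^2}^2$. After scaling, this shows $\|g-\Pi g\|_{L^2(Q)}\le C(\rho/m)\|\nabla g\|_{L^2(Q)}$. Since $\rho/(mh)\le1/C_1$, a large $C_1$ ensures
\[
\|\Pi g\|_{L^2(Q)}\ge\tfrac12\|g\|_{L^2(Q)}\qquad(g\in X).
\]
Thus the functional $\Pi g\mapsto\int_Q|y-z|^Kg$ is well defined on $\Pi X$ and has norm at most $2(C\rho)^K|Q|^{1/2}$. Let $q_z\in\Pi X$ represent it. For $g\in X$,
\[
\int_Qq_zg=\int_Qq_z\Pi g=\int_Q|y-z|^Kg,
\]
which is the required orthogonality. The Legendre expansion also gives
\[
\|q_z\|_{L^\infty(Q)}\le(m+1)^d|Q|^{-1/2}\|q_z\|_{L^2(Q)}\le(C\rho)^{2m}.
\]
By \eqref{cheb}, passing from $Q$ to $z+[-1,1]^d$ costs a factor of at most $\rho^{-m}$.
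\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Fix disjoint closed cubes $D_0,D_1\subset D$ and put $v=\G\mathbf 1_{D_1}$. By \eqref{pos}, $v\ge0$ and $\|v\|_{L^2(D_0)}>0$. Divide $D_0$ into $O(\rho^{-d})$ cubes $U$ of diameter at most $\rho$. Let $\Err_U^2=\E\|\hu(f)-u\|_{L^2(U)}^2$, so that $\sum_U\Err_U^2\le\Err(\NN)^2$.

Let $K\ge2$ be even. For each cube $U$, with center $z$, suppose that $q_z\in\PP_K$ satisfies $|q_z|\le\mu\le1$ on $z+[-1,1]^d$. Set
\[
\psi_z(y)=\bigl(|y-z|^K-q_z(y)\bigr)w(y-z).
\]
The norm of $H$ is translation invariant, so Lemma~\ref{lem:window} gives $\|\psi_z\|_H\le\Gamma:=C^KK^{\beta K}$, with $\Gamma\ge1$. Define
\[
\Delta_U=\sup_{g\in C(\overline D)}\|\hu(g+\psi_z/\Gamma)-\hu(g)\|_{L^2(U)}.
\]
By linearity, $\G\psi_z/\Gamma=\G(f+\psi_z/\Gamma)-\G f$. Insert the predictions at these two inputs, take expectations and use \eqref{CM}. Since $1+e^{1/2}<3$,
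\begin{equation}\label{twopoint}
\|\G\psi_z\|_{L^2(U)}\le\Gamma\,(3\Err_U+\Delta_U).
\end{equation}
On $D$ we have $\psi_z+\mu\ge|y-z|^Kw(y-z)\ge c^K\mathbf 1_{D_1}$. Positivity of $\G$ gives $0\le c^Kv\le\G\psi_z+\mu\,\G1$. Combine this with \eqref{twopoint} and take the $\ell^2$ norm over the cubes. For a fixed $c_3>0$, the result is
\begin{equation}\label{master}
c_3^K\le\Gamma\,\Err(\NN)+\mu+\Gamma\Bigl(\sum_U\Delta_U^2\Bigr)^{1/2}.
\end{equation}

Suppose first that $\Lambda\le(c/\rho)^k$. Let $K$ be the even number in $\{k,k+1\}$, and take $q_z=0$ and $\mu=0$. By Lemma~\ref{lem:local}, $\Gamma\Delta_U\le C\Lambda(4\rho)^K\rho^{d/2}$. For $\rho\le1/4$, the last term in \eqref{master} is therefore at most $C(4c)^k$. This is at most $c_3^K/2$ if $c$ is small. Hence $\Err(\NN)\ge c_3^K/(2\Gamma)$, which has the required form.

Suppose next that $R\le ck$. Take $K$ and $q_z$ from Lemma~\ref{lem:invisible}. Then $F_{I_z}(\psi_z)=0$, so $\Delta_U=0$ by Lemma~\ref{lem:local}. Moreover $\mu=(C\rho)^{K/2}\le c_3^K/2$ if $\rho_0$ is small. Again $\Err(\NN)\ge c_3^K/(2\Gamma)\ge c_4^KK^{-\beta K}$, with $c_4\le1$. If $c$ is small, then $K\le k$, and the claim follows because $c_4^KK^{-\beta K}$ decreases in $K$.
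\end{proof}

We can now give the cost of retaining the accuracy of the finite element method.

\begin{corollary}[Finite element accuracy]\label{cor:fem}
Suppose that $\tn{u-u_h}=O(h^s)$ for some $s>0$, and put
\[
k_h=\frac s\beta\,\frac{\log(1/h)}{\log\log(1/h)}.
\]
Let $R=R(h)$ be positive integers with $\rho=Rh\to0$.
\begin{enumerate}[(i)]
\item If $R$-local maps satisfy $\Err=O(h^s)$, then $R\ge ck_h$ for small $h$, and $\log\Lambda\ge(1-o(1))\,k_h\log(1/\rho)$.
\item If $R\ge Ck_h$, then one-layer sparse FEONets of connectivity $R$ attain $\Err=O(h^s)$ with $\log\Lambda\le(1+o(1))\,k_h\log(1/\rho)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For fixed $\theta>0$ and $k=\lfloor\theta k_h\rfloor$, both $c^kk^{-\beta k}$ and $C^kk^{-\beta k}$ equal $h^{\theta s+o(1)}$. Apply Theorem~\ref{thm:rate}(ii) with $\theta<1$ and Theorem~\ref{thm:rate}(i) with $\theta>1$, and let $\theta\to1$.
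\end{proof}

\begin{corollary}[Polynomially bounded weights]\label{cor:weights}
Fix $L\ge1$ and $a,\delta>0$. There is $\eps_0>0$ such that, for all small $h$, every sparse FEONet of depth $L$ with $r\le h^{-1+\delta}$ and weights bounded by $h^{-a}$ has $\Err\ge\eps_0$.
\end{corollary}
\begin{proof}
Each weight matrix has norm at most $N_hh^{-a}$, so $\Lambda\le C^Lh^{-L(a+d)}$. Also $\rho\le Lh^\delta$. Apply Theorem~\ref{thm:rate}(ii) with a fixed $k>L(a+d)/\delta$.
\end{proof}

Corollary~\ref{cor:weights} covers every network obtained from a polynomially bounded initialization by polynomially many steps of bounded size, whatever the loss and the training set. Clipped gradient descent is an example.

\begin{remark}[Noisy inputs]
The instability is not confined to worst-case perturbations. Suppose that an $R$-local map with $\rho\le\rho_0$ receives $F(f)+\eta h^d\zeta$, where $\zeta$ is an independent standard Gaussian vector. If $\eta\ge R^{d/2}(C\rho)^k$, its error is at least $c^kk^{-\beta k}$, with no assumption on $\Lambda$. To see this, take $K\in\{k,k+1\}$ even and $q_z=0$. By \eqref{fem}, the vector $\zeta_z=F_{I_z}(\psi_z)/(\Gamma\eta h^d)$, extended by zero, has norm at most $1$. The shift $(f,\zeta)\mapsto(f+\psi_z/\Gamma,\zeta-\zeta_z)$ leaves the prediction on $U$ unchanged and has squared Cameron--Martin norm at most $2$. So \eqref{twopoint} holds with right-hand side $4\Gamma\Err_U$, and the proof ends as before.
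\end{remark}

\begin{remark}[Rates for nonlinear problems]
The construction also transfers rates from dense networks, whatever operator they approximate. Let $\NN^*$ be a fully connected network of depth $L\ge2$ with hidden widths at most $m$, and let $\hu^*$ be its prediction. If $C(k+m^{1/d})\le r\le1/h$, each patch can hold a copy of its hidden layers. Hence $\NN(v)_i=\NN^*(F(P_\nu v))_i$, $i\in V_\nu$, defines a sparse FEONet of depth $L$. Summing over the $O((rh)^{-d})$ patches and using Proposition~\ref{prop:patch}(c), we obtain
\[
\tn{\hu(f)-\hu^*(f)}\le\Lambda(\NN^*)\,(rh)^{-d/2}\,C^kk^{-\beta k}.
\]
\end{remark}

\subsection{Generalization}\label{ss:gen}
Let $f_1,\dots,f_M$ be independent copies of $f$. Up to normalization, the empirical loss of \cite{LKH,KKS} is
\[
\LL^M(\NN)=\frac1M\sum_{m=1}^M\bigl|A\NN(F(f_m))-F(f_m)\bigr|.
\]
By Corollary~\ref{cor:fem}, accurate local networks have enormous weights, so a useful generalization bound must be independent of their size. We obtain one by applying the small-ball method of Koltchinskii and Mendelson \cite{KM} to each node separately. Expectations below are over a fresh input $f$.

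\begin{theorem}[Generalization]\label{thm:gen}
Let $q\ge1$ be an integer, $\delta\in(0,1)$ and $M\ge C_q\bigl(R^{dq}+\log(N_h/\delta)\bigr)$. With probability at least $1-\delta$, every $R$-local polynomial map $\NN$ of degree at most $q$ satisfies
\[
\bigl(\E\|\hu(f)-u_h\|_{H^1(D)}^2\bigr)^{1/2}\le C_q\,h^{-d/2}\LL^M(\NN).
\]
\end{theorem}
\begin{proof}
Let $Y(v)=A\NN(v)-v$. Its component $Y_i$ is a polynomial of degree at most $q$ in the $O(R^d)$ variables $v_j$ with $|x_j-x_i|\le(R+1)h$. These polynomials form a space $X_i$ of dimension $n_i\le C_qR^{dq}$, which does not depend on $\NN$.

For $p\in X_i$, write $\|p\|_2^2=\E\,p(F(f))^2$. Gaussian hypercontractivity \cite[Chapter 5]{Janson} gives $\E\,p(F(f))^4\le9^q\|p\|_2^4$. By the Paley--Zygmund inequality,
\[
\mathbb P\bigl(|p(F(f))|\ge\tfrac12\|p\|_2\bigr)\ge\tfrac9{16}\,9^{-q}=:2\kappa.
\]
In the coordinates given by a basis of $X_i$, each set $\{|p|\ge t\}$ is a union of two half-spaces of $\R^{n_i}$. These sets therefore form a class of VC dimension at most $Cn_i$. With probability at least $1-\delta/N_h$, their empirical and true probabilities differ uniformly by at most $C\sqrt{(n_i+\log(N_h/\delta))/M}\le\kappa$. This follows from \cite[Section 8.3]{Vershynin} and the bounded differences inequality. By a union bound, with probability at least $1-\delta$,
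\[
\frac1M\sum_m|p(F(f_m))|\ge\frac\kappa2\|p\|_2\qquad\text{for all }i\text{ and all }p\in X_i.
\]
On this event, the triangle inequality in $\R^{N_h}$ yields
\[
\LL^M(\NN)\ge\Bigl(\sum_i\Bigl(\frac1M\sum_m|Y_i(F(f_m))|\Bigr)^2\Bigr)^{1/2}\ge\frac\kappa2\bigl(\E|Y(F(f))|^2\bigr)^{1/2}.
\]
Finally, let $e=\hu(f)-u_h$ have coefficient vector $\alpha$. Coercivity and \eqref{fem} give
\[
c\|e\|_{H^1}^2\le\mathcal B[e,e]=\alpha\cdot Y(F(f))\le Ch^{-d/2}\|e\|_{L^2}\,|Y(F(f))|.
\]
Combining the last two displays proves the theorem.
\end{proof}

\begin{corollary}[Unsupervised training]\label{cor:train}
For every $s>0$ there is $C_s$ such that the following holds for all small $h$. Let
\[
r=\Bigl\lceil C_s\frac{\log(1/h)}{\log\log(1/h)}\Bigr\rceil,\qquad M\ge C_s\bigl(r^d+\log(1/h)\bigr).
\]
With probability at least $1-h^s$, every minimizer of $\LL^M$ among one-layer sparse FEONets of connectivity $r$ satisfies
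\[
\bigl(\E\|\hu(f)-u_h\|_{H^1(D)}^2\bigr)^{1/2}\le h^s.
\]
\end{corollary}
\begin{proof}
Let $W$ be the network of Theorem~\ref{thm:rate}(i) with $k=\lfloor cr\rfloor$, and put $\delta=h^s/2$. By \eqref{fem}, \eqref{femstab} and Markov's inequality, $\LL^M(W)\le\delta^{-1}h^{d/2-2}C^kk^{-\beta k}$ with probability at least $1-\delta$. A minimizer has no larger loss. By Theorem~\ref{thm:gen} with $q=1$, its error is at most $h^{-s-2}C^kk^{-\beta k}$, outside a further event of probability $\delta$. This is at most $h^s$ if $C_s$ is large.
\end{proof}

This training problem is convex and has $O(N_hr^d)$ unknowns. Minimizers exist, since the loss is a norm of an affine function of the parameters. By Corollary~\ref{cor:fem}(i), the order of $r$ is optimal whenever the finite element method converges at an algebraic rate.

\section{Benchmark Problems}\label{sec:bench}
We report no computations. Instead, we examine two benchmarks of \cite{KKS} with Theorem~\ref{thm:limit}, which does not require Gaussian inputs.

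\subsection{Advection-diffusion-reaction equation}
This benchmark is an instance of \eqref{model} on a square, with
\begin{equation}\label{trig}
f(x)=m_0\sin(n\cdot x)+m_1\cos(n'\cdot x),
\end{equation}
where $(m_0,m_1,n,n')$ is uniformly distributed on $[0,1]^2\times[0,\pi]^2\times[0,\pi]^2$.

\begin{proposition}\label{prop:trig}
For the inputs \eqref{trig}, every operator has $e_7=0$, and the solution operator of \eqref{model} has $e_0>0$.
\end{proposition}
\begin{proof}
On any line, the difference of two functions \eqref{trig} is a combination of at most eight exponentials. It is zero if its derivatives of order at most seven vanish at a point. Thus $(x,f)\mapsto(x,J^7f(x))$ is a continuous injection on a compact set, and it has a continuous inverse. Hence $e_7=0$.

Write $s_n=\sin(n\cdot x)$ and $c_{n'}=\cos(n'\cdot x)$, and suppose $e_0=0$. For a.e.\ $(x,n,n')$, the linear form $m_0\G s_n(x)+m_1\G c_{n'}(x)$ then agrees a.e.\ with a function of $m_0s_n(x)+m_1c_{n'}(x)$. The two forms must be linearly dependent, so $c_{n'}\G s_n=s_n\G c_{n'}$. By continuity we may take $n'=0$. By analyticity in $n$, we get $\G s_n=s_n\G1$ for all $n\in\R^2$. As $|n|\to\infty$, the left-hand side tends to zero in $L^2(D)$, because $\G$ is compact. The norm of the right-hand side tends to $\|\G1\|_{L^2}/\sqrt2>0$, a contradiction.
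\end{proof}

On this benchmark, therefore, any fixed accuracy is attainable with a connectivity independent of $h$. The same argument applies to the inputs of the Burgers benchmark in \cite{KKS}. On the other hand, convergence for \eqref{model} with $\rho\to0$ forces $\Lambda\ge c/\rho$. A mesh-independent stability bound, such as the one stated in \cite{KKS} for random weights, cannot hold for convergent networks in this regime.

\subsection{Helmholtz equation}
Here the solutions are $u(x,y)=\sin(a_1\pi x)\sin(a_2\pi y)$ with random $a_1,a_2\in[1,10)$, and the input is $f=\Delta u+u$. With $\lambda=1-\pi^2(a_1^2+a_2^2)$, we have $f=\lambda u$ and $\Delta f+f=\lambda^2u$. Hence
\[
u=\frac{f^2}{\Delta f+f}\qquad\text{a.e.},
\]
and $e_2=0$. On these inputs the solution map is a second-order nonlinear differential operator. A small test error is thus possible without any long-range communication.

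\section{Concluding Remarks}\label{sec:concl}
The connectivity that a sparse FEONet needs depends on the law of its inputs and on the instability one accepts. For Mat\'ern inputs the receptive field must cover the domain of dependence. For quasi-analytic inputs it may shrink to a point, and the architecture is still universal. Theorem~\ref{thm:rate} gives the cost in stability. A small test error on very smooth inputs is therefore not evidence that a local network has learned the Green's function. A test on inputs from case (ii) of Theorem~\ref{thm:dich} would expose the difference.

The analysis also suggests a remedy. Apply Proposition~\ref{prop:patch} with $rh\asymp1$, keep one polynomial $P_\nu F(f)$, and let every output node read its $O(k^d)$ coefficients. This gives the accuracy of Theorem~\ref{thm:rate}(i) with $O(N_hk^d)$ weights and $\Lambda\le C^k$, which is $h^{-o(1)}$ for $k\asymp k_h$. Polylogarithmically many global neurons thus remove the superpolynomial instability.

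Some questions remain open. The sharp lower bound uses the positivity \eqref{pos}, so it does not cover the Helmholtz or Stokes equations. The generalization bound is for polynomial maps, and a version for ReLU or Swish would need some regularization. Finally, we have treated only piecewise linear elements on quasi-uniform meshes.

\end{document}
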